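\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\van}{van}
\DeclareMathOperator{\vol}{vol}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Equivalence of ensembles in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 60H10, 68T07, 82B05}
\keywords{Deep linear network, Boltzmann entropy, Langevin dynamics, Random matrix theory}

\begin{abstract}
The Boltzmann entropy $S_N$ of the deep linear network (DLN) counts only the balanced factorizations of the end-to-end matrix. We prove that at large width it also governs the equilibrium of gradient flow with weight decay and isotropic noise, in which the weights are not balanced. Consider $N$ square layers of width $d\ge N\ge2$, any temperature, and any loss that is bounded below. The log-density of the end-to-end matrix with respect to the Riemannian volume of the DLN equals $-\beta F_\beta$, where $F_\beta$ is the entropically regularized energy, up to a constant and an explicit error. The error is $O((Nd)^{3/2}\log d)$ at matrices whose singular values are not extreme, whereas the entropy is of order $Nd^2$.

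At fixed depth, for losses that satisfy polynomial Lipschitz bounds, such as matrix completion, the balanced and unconstrained ensembles therefore have the same free energy and the same large deviations at scale $d^2$. We also obtain an equipartition law for the imbalance, and the mean-field limit for separable spectral energies. The main tool is a coupling of real and complex singular value diffusions.
\end{abstract}

\maketitle

\section{Overview}
\subsection{Background}
A deep linear network (DLN) of depth $N$ and width $d$ represents a matrix $X$ in the space $\mathbb{M}_d$ of real $d\times d$ matrices as a product
\[
X=\phi(\W)=W_N\cdots W_1,\qquad \W=(W_N,\dots,W_1)\in\mathbb{M}_d^N .
\]
Gradient flow of a loss $E(\phi(\W))$ preserves the balanced manifold $\mathcal{M}$, which consists of the invertible weights with $W_{p+1}^TW_{p+1}=W_pW_p^T$ for all $p$~\cite{ACH}. On $\mathcal{M}$ it projects to a gradient flow on the invertible matrices $\mathfrak{M}_d$ for a metric $g^N$~\cite{Bah}. Menon and Yu~\cite{MY} showed that $\phi:\mathcal{M}\to(\mathfrak{M}_d,g^N)$ is a Riemannian submersion, and that the log-volume of its fiber over $X$ is, up to an additive constant,
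\begin{equation}\label{eq:entropy}
S_N(X)=\frac12\sum_{i<j}\log\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}} .
\end{equation}
Here $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $X$. Chen, Kotwal and Menon~\cite{CKM} proposed the free energy $E-\beta^{-1}S_N$ as a selection principle, and they determined its equilibria for a class of energies that depend only on the singular values. They left open the role of $S_N$ for losses without this symmetry, and the limit of large width.

The thermodynamic reading of \eqref{eq:entropy} rests on noise that is designed to respect the geometry of the network; see \cite{MY} and, for a related construction,~\cite{MSV}. The standard model of noisy training has no such design. It adds independent noise to every weight:
\begin{equation}\label{eq:langevin}
\dd\W=-\nabla H(\W)\,\dd t+\sqrt{2/\beta}\,\dd\mathbf{B},\qquad
H(\W)=E(\phi(\W))+\frac\kappa2|\W|^2 .
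\end{equation}
Here $\kappa>0$ is the weight decay and $|\cdot|$ is the Frobenius norm. Weight decay favors balanced weights~\cite{LM}, so at fixed width and low temperature one may expand around $\mathcal{M}$. But the entropy is then a small correction. It is comparable to the weight decay term when the weights have their usual variance $1/d$ and $\beta\kappa$ is of order $d$. In this regime the fluctuations away from $\mathcal{M}$ are as large as the weights themselves, and an expansion around $\mathcal{M}$ has no small parameter.

We show that $S_N$ is nevertheless the correct entropy for \eqref{eq:langevin} at large width, for spectral and non-spectral losses alike.

\subsection{The two ensembles}
Let $E:\mathbb{M}_d\to\mathbb{R}$ be measurable and bounded below. The {\em unconstrained ensemble\/} $P_E$ is the law of $\phi(\W)$ when $\W$ has density proportional to $e^{-\beta H}$ on $\mathbb{M}_d^N$. For smooth $E$ this is the equilibrium of \eqref{eq:langevin}. It is also the Bayesian posterior of the network under a Gaussian prior.

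The {\em balanced ensemble\/} $Q_E$ is defined in the same way, with Lebesgue measure on $\mathbb{M}_d^N$ replaced by the Riemannian volume of $\mathcal{M}$. On $\mathcal{M}$ we have $|\W|^2=N\sum_i\sigma_i^{2/N}$. The results of \cite{MY} thus give
\begin{equation}\label{eq:Q}
\dd Q_E\propto e^{-\beta F_\beta}\,\dd\!\vol_{g^N},\qquad
F_\beta(X)=E(X)+\frac{\kappa N}{2}\sum_{i=1}^d\sigma_i^{2/N}-\frac1\beta S_N(X).
\end{equation}
This $F_\beta$ is the free energy of \cite{CKM}, with weight decay included in the energy. We measure the size of $X\in\mathfrak{M}_d$ in thermal units by
\begin{equation}\label{eq:L}
\lambda_i=\sqrt{\beta\kappa}\;\sigma_i^{1/N},\qquad
\LL(X)=\log d+\max_i|\log\lambda_i|+\frac1{d^2}\sum_{i=1}^d\lambda_i^2 .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $2\le N\le d$ and $\beta,\kappa>0$. The function $r=\log(\dd P_0/\dd Q_0)$ is continuous on $\mathfrak{M}_d$ and satisfies
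\begin{equation}\label{eq:main}
|r(X)|\le C\,(Nd)^{3/2}\,\LL(X),\qquad X\in\mathfrak{M}_d .
\end{equation}
Consequently, for every measurable loss $E$ that is bounded below, there is a constant $Z$ such that
\[
\frac{\dd P_E}{\dd\!\vol_{g^N}}(X)=\frac1Z\exp\big(-\beta F_\beta(X)+r(X)\big).
\]
\end{theorem}

Typical values of $\lambda_i$ are of order $\sqrt d$, and $\LL(X)=O(\log d)$ as long as $\lambda_d\ge d^{-O(1)}$ and $\sum_i\lambda_i^2=O(d^2\log d)$. By comparison, doubling every $\lambda_i$ changes $S_N$ by $(N-1)\binom d2\log2$. The error is therefore of lower order than the entropy whenever $N\log^2d=o(d)$.

\begin{remark}[Infinite depth]
Let $\beta\kappa=d$, and let $X$ and $X^{-1}$ be bounded in operator norm. Then $S_N$ differs from the renormalized entropy $S_\infty$ of \cite{MY} by a constant plus $O(d^2/N)$. Hence Theorem~\ref{thm:main} holds for such $X$ with $S_\infty$ in place of $S_N$, and with error $o(d^2)$, when $N\to\infty$ and $N^3\log^2d=o(d)$.
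\end{remark}

Exact formulas for $P_E$ are known for networks with a single output~\cite{HZ}. At depth two the density of $P_0$ is a matrix Bessel function. Portilheiro et al.~\cite{PLSO} study it at fixed width as $\kappa\to0$, where a different entropy appears. For $N=2$, Theorem~\ref{thm:main} has the form of the weak-coupling solution of Br\'ezin and Gross for a unitary matrix in an external field~\cite{BG}.

The proof starts from a fact about {\em complex\/} Gaussian matrices. Their products are determinantal~\cite{AKW}, and they are closely related to the Muttalib--Borodin ensembles~\cite{KS,FW}. Forrester, Liu and Zinn-Justin used a large-argument approximation to anticipate the corresponding energy functional~\cite[Appendix]{FLZ}. We observe that the balanced ensemble is essentially the square root of a Muttalib--Borodin ensemble. The task is then to show that a real Gaussian product is, pointwise, the square root of a complex one. The limits of spherical integrals found by Guionnet and Zeitouni~\cite{GZ} have this property; see also~\cite{BGH}. However, those limit theorems give no rate, and they require moment bounds that fail for the inverses of the intermediate products. We give a direct comparison instead (Theorem~\ref{thm:compare}).

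\subsection{Losses without symmetry}
Rescaling the weights rescales $\kappa$ and the argument of $E$, so we may normalize $\beta\kappa=d$. Assume that for some $K\ge1$ and all $X,Y\in\mathbb{M}_d$,
\begin{equation}\label{eq:loss}
\begin{gathered}
E\ge0,\qquad \beta E(0)\le Kd^2,\\
\beta|E(X)-E(Y)|\le d^K(1+|X|+|Y|)^K|X-Y| .
\end{gathered}
\end{equation}
For example, \eqref{eq:loss} holds for the matrix completion loss $\frac12\sum_{(i,j)\in\Omega}(X_{ij}-a_{ij})^2$ with an arbitrary set $\Omega$, if $\beta=O(d)$ and $\sum_\Omega a_{ij}^2=O(d)$. It also holds for matrix sensing and regression with bounded measurement operators and data of the same size.

\begin{theorem}\label{thm:losses}
Let $2\le N\le d$ and $\beta\kappa=d$, and assume \eqref{eq:loss}. There is a constant $C=C(N,K)$ such that
\begin{equation}\label{eq:free}
\Big|\log\int e^{-\beta E}\,\dd P_0-\log\int e^{-\beta E}\,\dd Q_0\Big|\le Cd^{3/2}\log d .
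\end{equation}
If $B\subset\mathbb{M}_d$ is a Borel set and $B'$ is its open $d^{-K}$-neighborhood, then
\begin{equation}\label{eq:sets}
P_E(B)\le e^{Cd^{3/2}\log d}\,Q_E(B')+e^{-d^2}.
\end{equation}
The same inequality holds with $P_E$ and $Q_E$ exchanged.
\end{theorem}

Thus, if an observable such as the error on the unobserved entries concentrates at exponential rate $d^2$ in one ensemble, it concentrates at the same value in the other.

\subsection{Equipartition and the mean-field limit}
The two ensembles do not agree because the weights are nearly balanced. To see this, consider the excess norm
\[
\mathcal{X}(\W)=\beta\kappa\Big(|\W|^2-N\sum_{i=1}^d\sigma_i^{2/N}\Big),
\]
which vanishes on $\mathcal{M}$. Let $n=(N-1)d(d+1)/2$ be the codimension of $\mathcal{M}$.

\begin{corollary}\label{cor:equi}
Under the assumptions of Theorem~\ref{thm:main}, let $\W$ have density proportional to $e^{-\beta H}$. For $X\in\mathfrak{M}_d$ and $0<\delta<1$,
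\[
\mathbb{P}\big(|\mathcal{X}-n|\ge\delta n\ \big|\ \phi(\W)=X\big)\le2\exp\Big(-\frac{\delta^2n}{8}+C(Nd)^{3/2}\LL(X)\Big).
\]
\end{corollary}

Each direction normal to $\mathcal{M}$ therefore carries the energy $1/(2\beta)$, as it would for a quadratic potential. When $E=0$ and $d$ is large, the excess is a fraction $(N-1)/(2N)$ of the whole squared norm.

Next let $\beta=d/T$ and $\kappa=T$, and let $E(X)=\sum_if(\sigma_i)$. Assume that $f\ge0$ and $|f(x)-f(y)|\le K(1+x+y)^K|x-y|$ on $[0,\infty)$. Put $V(x)=f(x)/T+\frac N2x^{2/N}$ and
\begin{equation}\label{eq:k}
k(x,y)=\frac{V(x)+V(y)}2-\frac14\log\frac{x^2-y^2}{x^{2/N}-y^{2/N}}-\frac12\log\big|x^{2/N}-y^{2/N}\big| ,
\end{equation}
with $k(x,x)=+\infty$. The three terms come from the energy, the entropy and the Riemannian volume, in that order.

\begin{corollary}\label{cor:mf}
Fix $N\ge2$, $T>0$ and $f$ as above. The functional $J(\mu)=\iint k\,\dd\mu\,\dd\mu$ has a unique minimizer $\mu_\star$ among probability measures on $[0,\infty)$, and $\mu_\star$ has no atoms. Under $P_E$, the empirical measure $\frac1d\sum_i\delta_{\sigma_i}$ converges weakly to $\mu_\star$ in probability as $d\to\infty$.
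\end{corollary}

\subsection{Organization of the paper}
Section~\ref{sec:coordinates} expresses both ensembles in terms of singular values and treats complex products. Section~\ref{sec:coupling} contains the coupling of real and complex products. These are combined in Section~\ref{sec:main} to prove Theorem~\ref{thm:main} and Corollary~\ref{cor:equi}. Theorem~\ref{thm:losses} and Corollary~\ref{cor:mf} are proved in Section~\ref{sec:losses}. Section~\ref{sec:discussion} discusses the limits of the result.

\section{The Ensembles in Singular Value Coordinates}\label{sec:coordinates}
\subsection{Overview}
We write the singular value density of $Q_0$ as $e^{-h}$ for an explicit function $h$, up to small factors. We then establish crude regularity estimates for Gaussian products, and show that the complex product has density $e^{-2h}$, again up to small factors.

\subsection{Notation}
Both $P_0$ and $Q_0$ transform in the same way under dilations. We therefore take $\beta\kappa=1$ in Sections~\ref{sec:coordinates}--\ref{sec:main}, so that $\lambda_i=\sigma_i^{1/N}$. In these sections $2\le N\le d$, and $C$ and $O(\cdot)$ denote absolute constants and bounds. We write
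\begin{gather*}
\mathcal{S}_d=\{\sigma_1\ge\dots\ge\sigma_d>0\},\qquad \van(x)=\prod_{i<j}(x_i-x_j),\\
\ell=\ell(\sigma)=\log d+\max_i|\log\lambda_i| .
\end{gather*}

The index $b=1$ refers to real matrices and $b=2$ to complex matrices. A {\em standard Gaussian\/} matrix $G$ has density proportional to $e^{-b|G|^2/2}$. Let $p_b$ be the Lebesgue density of a product of $N$ independent standard Gaussian $d\times d$ matrices. Thus $p_1$ is the density of $P_0$. It depends only on the singular values, and we write $p_b(\sigma)=p_b(\diag\sigma)$. The density of the singular values on $\mathcal{S}_d$ is
\begin{equation}\label{eq:rho}
\rho_b(\sigma)=c_{b,d}\,p_b(\sigma)\van(\sigma^2)^b\prod_i\sigma_i^{b-1},\qquad |\log c_{b,d}|\le Cd^2\log d .
\end{equation}

\subsection{The balanced ensemble}
Let $\Phi(x,y)=\sum_{m=0}^{N-1}x^{2m}y^{2(N-1-m)}$. The eigenvalues of the inverse metric $(g^N)^{-1}$ are the $d^2$ numbers $\Phi(\lambda_i,\lambda_j)$ \cite{CMV,MY}, and $S_N=\frac12\sum_{i<j}\log\Phi(\lambda_i,\lambda_j)$. Hence $Q_0$ has Lebesgue density
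\begin{equation}\label{eq:q}
q(\sigma)\propto e^{-N|\lambda|^2/2}\prod_i\lambda_i^{1-N}\prod_{i<j}\Phi(\lambda_i,\lambda_j)^{-1/2}.
\end{equation}
Since $\Phi$ has positive coefficients,
\begin{equation}\label{eq:qlip}
|\sigma_i\partial_{\sigma_i}\log q|\le\lambda_i^2+d .
\end{equation}
Multiplying \eqref{eq:q} by the Jacobian $\van(\sigma^2)$, we find that $\lambda$ has law proportional to $e^{-h(\lambda)}\dd\lambda$ under $Q_0$, where
\begin{equation}\label{eq:h}
h(\lambda)=\frac N2|\lambda|^2-\frac12\log\van(\lambda^{2N})-\frac12\log\van(\lambda^2).
\end{equation}
Let $h_\star$ be the minimum of $h$ on the closure of $\mathcal{S}_d$.

\begin{lemma}\label{lem:laplace}
We have $-h_\star\le Nd^2\log d$. For $b\in\{1,2\}$ and $0\le a\le2N$,
\[
\log\int_{\mathcal{S}_d}e^{-bh(\lambda)}\prod_i\lambda_i^a\,\dd\lambda=-bh_\star+O(Nd\log d).
\]
\end{lemma}

In particular, the density $\rho_Q$ of $\sigma$ under $Q_0$ satisfies
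\begin{equation}\label{eq:rhoQ}
-\log\rho_Q(\sigma)=h(\lambda)-h_\star+O(Nd\ell).
\end{equation}

\subsection{Gaussian products}
Set $X_p=W_p\cdots W_1$, so that $X_0=I$, $X_N=X$ and $W_p=X_pX_{p-1}^{-1}$. Changing variables from $W_p$ to $X_p$ gives
\begin{equation}\label{eq:fiber}
p_b(X)=\Big(\frac b{2\pi}\Big)^{bNd^2/2}\int e^{-b|\W|^2/2}\prod_{p=1}^{N-1}\frac{\dd X_p}{|\det X_p|^{bd}} .
\end{equation}
The measure $|\det Y|^{-bd}\dd Y$ is a two-sided Haar measure on the general linear group. The normalized integrand in \eqref{eq:fiber} is the conditional law of the weights given $X$. We denote expectation under this law for $X=\diag\sigma$ by $\EE_\sigma$. The substitution $X_p\mapsto c^pX_p$ shows that
\begin{equation}\label{eq:scaling}
\EE_\sigma\,e^{b(1-c^2)|\W|^2/2}=\frac{p_b(c^N\sigma)}{p_b(\sigma)},\qquad c>0 .
\end{equation}

\begin{lemma}\label{lem:regular}
For $b\in\{1,2\}$, $\sigma\in\mathcal{S}_d$ and $0<m\le Nd$,
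\[
|\log p_b(\sigma)|\le e^{C\ell},\qquad \EE_\sigma|\W|^{2m}\le e^{Cm\ell},\qquad |\sigma_i\partial_{\sigma_i}\log p_b(\sigma)|\le e^{C\ell}.
\]
\end{lemma}

\begin{lemma}\label{lem:complex}
If $\sigma\in\mathcal{S}_d$ has distinct coordinates, then
\[
-\tfrac12\log\rho_2(\sigma)=h(\lambda)-h_\star+O(Nd\ell).
\]
\end{lemma}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Put $D=(N+1)\binom d2\le Nd^2$. For $\theta>0$, homogeneity gives
\begin{equation}\label{eq:homog}
h(\lambda)=h(\theta\lambda)+\tfrac N2(1-\theta^2)|\lambda|^2+D\log\theta .
\end{equation}
It follows that a minimizer $\lambda^\star$ has $|\lambda^\star|^2=D/N\le d^2$. Since $-h(\lambda)\le D\log|\lambda|$, the first claim follows.

Taking $\theta^2=1-1/d$ in \eqref{eq:homog} gives $h(\lambda)\ge h_\star+\frac N{2d}|\lambda|^2-Nd$. Integration yields the upper bound on the integral.

For the lower bound, restrict the integral to the box
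\begin{equation}\label{eq:box}
\lambda_i-\lambda_i^\star\in\eta\,[\,2(d-i)+1,\ 2(d-i)+2\,],\qquad 1\le i\le d,
\end{equation}
with $\eta=d^{-2}$. These shifts are positive and decrease with $i$. Hence every factor of both Vandermonde determinants is at least its value at $\lambda^\star$, and $h\le h_\star+CNd$ on the box. The box has volume $\eta^d$, and $\lambda_i\ge\eta$ on it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
In \eqref{eq:fiber} only $W_N=\diag(\sigma)X_{N-1}^{-1}$ depends on $\sigma$, so $p_b$ decreases in each $\sigma_i$. Thus $p_b(Y)\ge p_b(\sigma)$ whenever $|Y|\le\sigma_d$. Since $p_b$ has total mass one, $p_b(\sigma)\le(2d/\sigma_d)^{bd^2}$.

For a lower bound, restrict \eqref{eq:fiber} to $X_p=(I+A_p)\diag(\lambda)^p$ with $|A_p|\le\frac12$. Then $|W_p|\le3|\lambda|$ for all $p$, and each $X_p$ ranges over a set of Haar measure at least $e^{-Cd^2\log d}$. Hence $\log p_b(\sigma)\ge-9N|\lambda|^2-CNd^2\log d$. This proves the first estimate.

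Now \eqref{eq:scaling} with $c^2=\frac12$ gives $\log\EE_\sigma e^{|\W|^2/4}\le e^{C\ell}$. If $Y\ge0$ and $\log\EE e^{Y/4}\le B$, put $a=4\max(B,m)$. The inequality $y^m\le a^me^{m(y/a-1)}$ and Jensen's inequality give $\EE Y^m\le a^m$. This proves the second estimate.

The exponential moment allows differentiation under the integral. It shows that $-\sigma_i\partial_{\sigma_i}\log p_b$ equals $b$ times the conditional mean of the squared norm of the $i$th row of $W_N$. The third estimate follows from the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complex}]
Reweight the complex Gaussian law by
\[
\mathcal{D}=\prod_{p=1}^N|\det W_p|^{2\nu_p},\qquad \nu_p=\frac{p-1}N .
\]
These exponents were identified by Kuijlaars and Stivigny~\cite[Theorem~5.1]{KS}. By \cite[Lemma~2.2]{KS}, multiplication by a square complex Gaussian matrix $W$ maps squared singular values $x$ to $y$ with density proportional to
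\[
\frac{\van(y)}{\van(x)}\det\big[x_k^{-1}e^{-y_j/x_k}\big].
\]
The constant does not depend on $x$. The weight $|\det W|^{2\nu}$ multiplies the entries of this determinant by $(y_j/x_k)^\nu$. The first factor $W_1$ has density proportional to $\van(x)\det[x_j^ke^{-x_j}]$, where $0\le k<d$. Apply Andr\'eief's identity $N-1$ times. The squared singular values of the reweighted product then have density proportional to $\van(x)\det[g_k(x_j)]$, where $g_k$ is a Mellin convolution with
\[
\int_0^\infty x^{z-1}g_k(x)\,\dd x=\Gamma(z+k)\prod_{p=2}^N\Gamma(z+\nu_p)=\mathrm{const}\cdot(z)_k\,N^{-Nz}\Gamma(Nz).
\]
Here $(z)_k=z(z+1)\cdots(z+k-1)$, and we used Gauss's multiplication formula. The function $x^{k/N}e^{-Nx^{1/N}}$ has Mellin transform $N^{1-k}(Nz)_kN^{-Nz}\Gamma(Nz)$. The two families, indexed by $0\le k<d$, therefore span the same space. Hence $\det[g_k(x_j)]$ is proportional to $\van(x^{1/N})e^{-N\sum_jx_j^{1/N}}$. In the variables $\sigma$ this says that
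\begin{equation}\label{eq:exact}
\rho_2(\sigma)\,\frac{\EE_\sigma\mathcal{D}}{\EE\mathcal{D}}=\frac1{Z_2}\,e^{-2h(\lambda)}\prod_i\sigma_i .
\end{equation}
Lemma~\ref{lem:laplace} with $a=2N-1$ gives $\log Z_2=-2h_\star+O(Nd\log d)$. Also
\[
\EE\mathcal{D}=\prod_{p=1}^N\prod_{j=1}^d\frac{\Gamma(j+\nu_p)}{\Gamma(j)}=e^{O(Nd\log d)} .
\]
Finally, $|\det W_p|\le|\W|^d$ and $\prod_p\det W_p=\det X$ imply
\[
|\det X|^2\,|\W|^{-(N+1)d}\le\mathcal{D}\le|\W|^{(N-1)d}.
\]
By Lemma~\ref{lem:regular} and Jensen's inequality, $\EE_\sigma\mathcal{D}=e^{O(Nd\ell)}$. Substitute these estimates in \eqref{eq:exact}.
\end{proof}

\section{Comparison of Real and Complex Products}\label{sec:coupling}
\subsection{Overview}
We realize multiplication by a Gaussian matrix as a diffusion of singular values. The real and complex diffusions have almost the same drift, and this drift is contractive. They differ in the strength of their noise, which has only $d$ components. A feedback control removes the discrepancy at a cost of order $d$ times a logarithm, whereas the large deviations of interest cost $d^2$.

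Coupling singular value or eigenvalue diffusions through a common noise is familiar from~\cite{BEYY}, and feedback drifts of this kind are used to prove Harnack inequalities~\cite{Wang}.

\subsection{The comparison theorem}
It is convenient to use a standard Gaussian matrix $G$ of size $(d+1)\times d$, because its singular value diffusion does not reach zero. Consider the Markov chain on $\mathcal{S}_d$ that moves from $t$ to $\sigma(G\diag t)$. Let $\pi_b$ be its density after $N$ steps from $\mathbf{1}=(1,\dots,1)$.

By the formula for the Wishart density, $G^*G$ has the law of $W^*W$ reweighted by $|\det W|^b/m_b$. Here $W$ is a square standard Gaussian matrix and $m_b=\EE|\det W|^b=e^{O(d\log d)}$. Consequently
\begin{equation}\label{eq:pi}
\pi_b(\sigma)=m_b^{-N}\rho_b(\sigma)\prod_i\sigma_i^b .
\end{equation}

\begin{theorem}\label{thm:compare}
Let $f:\overline{\mathcal{S}}_d\to[0,M]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and set
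\[
a_b=-\frac1b\log\int e^{-bf}\pi_b\,\dd\sigma .
\]
If $\{b,b'\}=\{1,2\}$ and $0<\eps\le1$, then
\[
a_{b'}\le(1+\eps)a_b+\frac{Cd}{\eps}\Big(N\log\Lambda+N^2\log(M+d)\Big).
\]
\end{theorem}

For $f\ge0$ define
\[
\T_bf(t)=-\frac1b\log\EE\exp\big(-bf(\sigma(G\diag t))\big),\qquad \omega(t)=\log(1+|t|).
\]
The operator $\T_b$ is monotone, it commutes with the addition of constants, and $a_b=\T_b^Nf(\mathbf{1})$.

\begin{lemma}\label{lem:stable}
There is a number $\Theta\le C(M+d)$, with $\Theta\geq 2$, such that the following holds. If $0\le g\le2M$ and $g$ is $\Lambda$-Lipschitz, then $\T_bg$ is $\Lambda\Theta$-Lipschitz, and for $A\ge0$,
\[
\T_b(g+A\omega)\le\T_bg+A\omega+A\log(1+\Theta).
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Let $f\ge0$ be bounded and $\Lambda$-Lipschitz, with $\Lambda\ge1$. If $\{b,b'\}=\{1,2\}$ and $0<\eps\le1$, then
\[
\T_{b'}\big((1+\eps)f\big)\le(1+\eps)\T_bf+\frac{2d}\eps\big(1+\log\Lambda+\omega\big).
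\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $f_p=\T_b^pf$ and $A=2d/\eps$. Then $0\le f_p\le M$, and $f_p$ is $\Lambda\Theta^p$-Lipschitz. We claim that
\[
\T_{b'}^pf\le(1+\eps)f_p+pA\omega+B_p,
\]
where $B_0=0$ and $B_{p+1}=B_p+A\big(1+\log\Lambda+2p\log(1+\Theta)\big)$. This holds for $p=0$ because $f\ge0$. To pass from $p$ to $p+1$, apply $\T_{b'}$ to both sides. Use Lemma~\ref{lem:stable} with $g=(1+\eps)f_p$, and then Lemma~\ref{lem:step} for $f_p$. The theorem follows on taking $p=N$ and evaluating at $\mathbf{1}$.
\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix $t$. Let $\widetilde\EE$ be expectation under the law of $G$ reweighted by $e^{-bg(\sigma(G\diag t))}$. Its density is at most $e^{4M}$. Hence
\[
\widetilde\EE|G|^2\le4\log\widetilde\EE e^{|G|^2/4}\le C(M+d^2),
\]
and so $\widetilde\EE|G|\le\Theta$ for a suitable $\Theta$. If we add a function $u(G)$ to $g$ in the definition of $\T_bg(t)$, then by Jensen's inequality the value increases by at most $\widetilde\EE u$. The two claims now follow from
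\[
|\sigma(G\diag t)-\sigma(G\diag t')|\le|G|\,|t-t'|,\qquad
\omega(\sigma(G\diag t))\le\omega(t)+\log(1+|G|).
\]
The first of these inequalities is Mirsky's.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Both sides are continuous in $t$, so we may assume $t_1>\dots>t_d>0$.

{\em Step 1: a diffusion with births.}
Put $\tau_\star=t_1^2$, $\tau_k=\tau_\star-t_k^2$ and $\tau_{d+1}=\tau_\star$. Let $Y(\tau)$ be a $(d+1)\times d$ matrix with independent columns. Its $k$th column vanishes until time $\tau_k$. After that it performs a Brownian motion in which each real coordinate has variance $1/b$ per unit time. Then $Y(\tau_\star)$ has the law of $G\diag t$.

On $[\tau_k,\tau_{k+1}]$ the first $k$ columns form a Brownian matrix. Its singular values $z_1,\dots,z_k$ solve
\begin{gather}
\dd z=b^{-1/2}\,\dd B+\nabla\Psi_{b,k}(z)\,\dd\tau,\label{eq:sde}\\
\Psi_{b,k}(z)=\frac12\log\van(z^2)+\gamma_{b,k}\sum_{i=1}^k\log z_i,\qquad \gamma_{b,k}=\frac12\Big(d+2-k-\frac1b\Big)\ge\frac12 ;\notag
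\end{gather}
see \cite{Bru,KO}. After rescaling, this is a radial Dunkl process of type $B_k$ with multiplicities at least $\frac12$. It has a unique strong solution from every point of the closed chamber, and the solution lies in the open chamber at all later times~\cite{Demni}.

Let $B$ be a standard Brownian motion in $\mathbb{R}^d$. We solve \eqref{eq:sde} on the successive intervals, using the first $k$ coordinates of $B$ and keeping $z_j=0$ for $j>k$. This defines an adapted functional of $B$ whose value at time $\tau_\star$ has the law of $\sigma(G\diag t)$.

{\em Step 2: controls.}
A control is a progressively measurable process $v$ with $\int_0^{\tau_\star}|v|^2<\infty$ almost surely. The law of $B+\sqrt b\int v$ is absolutely continuous with respect to Wiener measure~\cite[Theorem~7.4]{LS}, so we may evaluate our functional on it. The result $z^{b,v}$ solves \eqref{eq:sde} with the additional drift $v$ in the active coordinates. The Bou\'e--Dupuis formula~\cite{BD} states that, for bounded measurable $f$,
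\begin{equation}\label{eq:BD}
\T_bf(t)=\inf_v\EE\Big[f\big(z^{b,v}(\tau_\star)\big)+\frac12\int_0^{\tau_\star}|v|^2\,\dd\tau\Big].
\end{equation}
Each $\Psi_{b,k}$ is a positive combination of logarithms of the linear forms $z_i\pm z_j$ and $z_i$. It is therefore concave on the chamber. Differentiating $|z^{b,v}-z^{b,w}|^2$ and using this concavity gives
\begin{equation}\label{eq:contract}
|z^{b,v}(\tau)-z^{b,w}(\tau)|\le\int_0^\tau|v-w| .
\end{equation}

{\em Step 3: feedback.}
Fix a control $v$ with $\EE\int|v|^2<\infty$, and put $z=z^{b,v}$. Let $R(\tau)=\tau_\star-\tau+\Lambda^{-2}$. We seek a control $v'$ such that
\begin{equation}\label{eq:feedback}
v'=v+\frac{z-z'}{R},\qquad z'=z^{b',v'} .
\end{equation}
Define $v'_0=v$ and $v'_{m+1}=v+(z-z^{b',v'_m})/R$. By \eqref{eq:contract},
\[
|v'_{m+1}-v'_m|(\tau)\le\Lambda^2\int_0^\tau|v'_m-v'_{m-1}| .
\]
Hence $v'_m-v$ converges uniformly, almost surely. The limit defines a control $v'$, which solves \eqref{eq:feedback} by \eqref{eq:contract}.

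{\em Step 4: the cost of the feedback.}
Let $\delta=z-z'$, and write $\gamma=\gamma_{b,k}$ and $\gamma'=\gamma_{b',k}$, so that $|\gamma-\gamma'|=\frac14$. The Vandermonde parts of $\Psi_{b,k}$ and $\Psi_{b',k}$ are equal and concave. Therefore
\[
\big\langle\delta,\nabla\Psi_{b,k}(z)-\nabla\Psi_{b',k}(z')\big\rangle
\le\sum_{i=1}^k(z_i-z_i')\Big(\frac\gamma{z_i}-\frac{\gamma'}{z_i'}\Big)
\le k\big(\sqrt\gamma-\sqrt{\gamma'}\big)^2\le\frac d4 .
\]
The quadratic variation of $\delta$ grows at rate $k(1-2^{-1/2})^2\le d/2$, and $\delta$ is continuous at the times $\tau_k$. By It\^o's formula, the drift of $|\delta|^2$ is at most $d-2|\delta|^2/R$. Since $\dot R=-1$, the drift of $|\delta|^2/R^2$ is at most $d/R^2$. Localization and Fatou's lemma give $\EE|\delta(\tau)|^2\le d\,R(\tau)$. In particular,
\[
\Lambda\,\EE|\delta(\tau_\star)|\le\sqrt d,\qquad
\EE\int_0^{\tau_\star}|v'-v|^2\le d\log(1+\Lambda^2t_1^2)\le2d\big(\log\Lambda+\omega(t)\big).
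\]
We use $v'$ in \eqref{eq:BD} for $b'$ and $(1+\eps)f$, together with $\frac12|v'|^2\le\frac{1+\eps}2|v|^2+\frac1\eps|v'-v|^2$. This gives
\begin{align*}
\T_{b'}\big((1+\eps)f\big)(t)\le{}&(1+\eps)\,\EE\Big[f(z(\tau_\star))+\frac12\int_0^{\tau_\star}|v|^2\Big]\\
&+2\sqrt d+\frac{2d}\eps\big(\log\Lambda+\omega(t)\big).
\end{align*}
Taking the infimum over $v$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\subsection{Overview}
The Lipschitz constant enters Theorem~\ref{thm:compare} only through its logarithm. We may therefore use a test function so sharply peaked that it reads off the density at one point.

\subsection{The pointwise estimate}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $r=\log(p_1/q)=\log(\rho_1/\rho_Q)$. By Lemma~\ref{lem:regular} and \eqref{eq:qlip}, $r$ is continuous and $|\sigma_i\partial_{\sigma_i}r|\le e^{C\ell}$. Replace $\sigma_i$ by $\sigma_ie^{(d-i)\eta}$, where $\eta=e^{-C_0\ell}$ and $C_0$ is large. This changes $r$ by at most one, and it changes $\ell$ and $\LL$ by bounded factors. It thus suffices to prove \eqref{eq:main} when
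\begin{equation}\label{eq:separated}
\log(\sigma_i/\sigma_{i+1})\ge e^{-C\ell},\qquad1\le i<d .
\end{equation}

Fix such a $\sigma$. Recall that $\sigma_d\ge e^{-N\ell}$. By \eqref{eq:rho}, \eqref{eq:pi}, \eqref{eq:separated} and Lemma~\ref{lem:regular}, there is an absolute constant $C_1$ for which the following two statements hold for $b=1,2$, with $M=e^{C_1\ell}$ and $\varrho=e^{-C_1N\ell}$. First, $\pi_b(\sigma)\ge e^{-M}$. Second, the ball $|s-\sigma|\le\varrho$ lies in $\mathcal{S}_d$, and $|\log\pi_b(s)-\log\pi_b(\sigma)|\le1$ on this ball. Take
\[
f(s)=\min\big(\Lambda|s-\sigma|,\,M\big),\qquad\Lambda=M/\varrho .
\]
The integral of $e^{-bf}\pi_b$ outside the ball is at most $e^{-M}\le\pi_b(\sigma)$. The integral over the ball is at most $C\pi_b(\sigma)$. It is at least $e^{-CNd\ell}\pi_b(\sigma)$, as one sees by restricting to $|s-\sigma|\le1/\Lambda$. Together with \eqref{eq:pi}, this gives
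\begin{equation}\label{eq:ab}
a_b=-\frac1b\log\rho_b(\sigma)+O(Nd\ell).
\end{equation}
Lemma~\ref{lem:complex} and \eqref{eq:rhoQ} now imply
\[
a_2=h(\lambda)-h_\star+O(Nd\ell),\qquad r=a_2-a_1+O(Nd\ell).
\]
By \eqref{eq:separated} and Lemma~\ref{lem:laplace}, $h(\lambda)-h_\star\le\frac N2|\lambda|^2+CNd^2\ell$. Hence $a_2\le CNd^2\LL$.

We have $\log\Lambda\le CN\ell$ and $\log(M+d)\le C\ell$. Apply Theorem~\ref{thm:compare}, taking $b$ to be the index of the smaller of $a_1$ and $a_2$. We obtain
\[
|a_1-a_2|\le\eps a_2+\frac{CN^2d\ell}\eps\le C\Big(\eps Nd^2+\frac{N^2d}\eps\Big)\LL .
\]
The choice $\eps=\sqrt{N/d}\le1$ proves \eqref{eq:main}. The last assertion of the theorem follows from \eqref{eq:Q}, because $\dd P_E\propto e^{-\beta E}\dd P_0$ and $\dd Q_E\propto e^{-\beta E}\dd Q_0$.
\end{proof}

\subsection{Equipartition}
\begin{proof}[Proof of Corollary~\ref{cor:equi}]
The conditional law of $\W$ given $X$ does not depend on $E$. Let $|\theta|\le\frac12$ and $c^2=1+\theta$. By \eqref{eq:q},
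\[
\frac{q(c^N\sigma)}{q(\sigma)}=e^{-\theta N|\lambda|^2/2}\,c^{-(N-1)d-(N-1)\binom d2}=e^{-\theta N|\lambda|^2/2}(1+\theta)^{-n/2}.
\]
Combining this with \eqref{eq:scaling} and Theorem~\ref{thm:main} gives
\[
\log\EE_\sigma e^{-\theta\mathcal{X}/2}=-\frac n2\log(1+\theta)+O\big((Nd)^{3/2}\LL(X)\big).
\]
Now apply Markov's inequality with $\theta=\pm\delta/2$, and use $\log(1+\theta)\ge\theta-\theta^2$.
\end{proof}

\section{General Losses and the Mean-Field Limit}\label{sec:losses}
\subsection{Overview}
To integrate Theorem~\ref{thm:main} we must deal with the matrices where $\LL$ is large. Large singular values are controlled by a tail bound. Small ones are not rare enough for that, so we move them away from zero by a perturbation that hardly changes the loss. In this section $\beta\kappa=d$, and constants may depend on $N$ and $K$.

\subsection{Proof of Theorem~\ref{thm:losses}}
We realize $P_0$ as the law of $X=d^{-N/2}\phi(\W)$ with standard Gaussian $\W$, and set $\mathcal{R}=|\W|^2$. Under $Q_0$ we set $\mathcal{R}=N|\lambda|^2$. In both cases $\mathcal{R}$ has a chi-squared law with at most $Nd^2$ degrees of freedom; for $Q_0$ this follows from \eqref{eq:h} by homogeneity. In both cases $N|\lambda|^2\le\mathcal{R}$; for $P_0$ this follows from H\"older's inequality for Schatten norms and the inequality of arithmetic and geometric means. In particular $|X|\le\mathcal{R}^{N/2}$.

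Let $\mu$ be either $P_0$ or $Q_0$, and put $Z_\mu=\int e^{-\beta E}\dd\mu$. By \eqref{eq:loss}, $\beta E\le Kd^2+1$ when $\mathcal{R}\le d^{-C}$. This event has probability at least $e^{-Cd^2\log d}$, so $Z_\mu\ge e^{-Cd^2\log d}$. By the chi-squared tail bound we may fix $A=A(N,K)\geq N$ such that, for both choices of $\mu$,
\begin{equation}\label{eq:tail}
\mu(\mathcal{R}>Ad^2\log d)\le\tfrac12e^{-d^2}\min(Z_{P_0},Z_{Q_0}).
\end{equation}
Let $\eta=d^{-A'}$, where $A'=A'(N,K)$ will be large, and define
\[
\mathcal{G}=\big\{X:\ N|\lambda|^2\le4Ad^2\log d,\quad\lambda_d\ge\eta/(10N\sqrt d)\big\}.
\]
On $\mathcal{G}$ we have $\LL\le C\log d$.

\begin{lemma}\label{lem:regularize}
If $A'$ is large enough, then for $\mu\in\{P_0,Q_0\}$ and every Borel set $B$,
\[
\EE_\mu\big[e^{-\beta E(X)};\ X\in B,\ \mathcal{R}\le Ad^2\log d\big]\le8\int_{B'\cap\mathcal{G}}e^{-\beta E}\,\dd\mu .
\]
\end{lemma}

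\begin{proof}
For $P_0$, let $\W'=\sqrt{1-\eta^2}\,\W+\eta\mathbf{G}$, where $\mathbf{G}$ is an independent copy of $\W$. Then $\W'$ has the same law as $\W$. For any fixed matrix $Y$ and a standard Gaussian $d\times d$ matrix $G$,
\[
\mathbb{P}\big(\sigma_d(Y+\eta G)\le x\big)\le2.35\sqrt d\,x/\eta ,
\]
by \cite[Theorem~3.3]{SST}. Thus, given $\W$, with probability at least $\frac12$ we have $|\mathbf{G}|^2\le4Nd^2$ and $\sigma_d(W_p')\ge\eta/(10N\sqrt d)$ for all $p$. Suppose this occurs and $\mathcal{R}\le Ad^2\log d$. Then the new end-to-end matrix $X'$ lies in $\mathcal{G}$, and $|X'-X|\le d^C\eta$ with $C$ independent of $A'$. For large $A'$ it follows that $|X'-X|<d^{-K}$ and $\beta E(X')\le\beta E(X)+1$. This proves the inequality with constant $2e$.

Under $Q_0$ the singular vectors are independent of $\lambda$. Keep them fixed and replace $\lambda$ by $\lambda+\eta\mathbf{1}$. This shift preserves Lebesgue measure and does not decrease either Vandermonde determinant in \eqref{eq:h}. If $\mathcal{R}\le Ad^2\log d$ and $A'$ is large, it increases each of $h$ and $\beta E$ by at most one. It also moves $X$ by less than $d^{-K}$ to a point of $\mathcal{G}$. This proves the inequality with constant $e^2$.
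\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:losses}]
Let $\{\mu,\mu'\}=\{P_0,Q_0\}$. We use \eqref{eq:tail} and Lemma~\ref{lem:regularize}, and then apply Theorem~\ref{thm:main} on $\mathcal{G}$. This gives
\[
\int_Be^{-\beta E}\,\dd\mu\le e^{Cd^{3/2}\log d}\int_{B'}e^{-\beta E}\,\dd\mu'+\tfrac12e^{-d^2}Z_\mu .
\]
With $B=\mathbb{M}_d$ we get $Z_\mu\le2e^{Cd^{3/2}\log d}Z_{\mu'}$. By symmetry this is \eqref{eq:free}. Dividing by $Z_\mu$ and using \eqref{eq:free} gives \eqref{eq:sets} and its converse.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mf}}
For $Q_E$ we follow the usual argument for log-gases~\cite[\S2.6]{AGZ}. Constants may now depend also on $f$ and $T$. We have
\[
k(x,y)=\frac{V(x)+V(y)}2-\frac14\log|x^2-y^2|-\frac14\log\big|x^{2/N}-y^{2/N}\big| .
\]
Thus $k$ is lower semicontinuous and $k\ge\frac14(V(x)+V(y))-C$. It follows that $J$ has compact sublevel sets in the weak topology. It is finite at the uniform measure on $[0,1]$, and infinite at any measure with an atom. Where it is finite, $J$ is the sum of a linear term and the logarithmic energies of two injective images of $\mu$. It is therefore strictly convex there. This gives the assertions about $\mu_\star$.

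Under $Q_E$ the variables $u_i=\sigma_i^{1/N}$ have density proportional to $e^{-\mathcal{K}}$, where
\[
\mathcal{K}=\sum_{i\ne j}k(\sigma_i,\sigma_j)+\sum_iV(\sigma_i).
\]
If the $\sigma_i$ are sampled independently from $\mu_\star$, then $\EE\mathcal{K}\le d^2J(\mu_\star)+Cd$. So some configuration satisfies this bound, and it has $\sigma_1\le d^C$. Integrate over the box \eqref{eq:box} in the variables $u$ at this configuration, with $\eta=d^{-C'}$ and $C'$ large. This gives
\[
\int e^{-\mathcal{K}}\,\dd u\ge e^{-d^2J(\mu_\star)-Cd\log d}.
\]

Let $\mu_d$ be the empirical measure, and let $J_M$ be defined like $J$ with kernel $\min(k,M)$. Then $\sum_{i\ne j}k(\sigma_i,\sigma_j)\ge d^2J_M(\mu_d)-Md$. For $\delta>0$, let $\mathcal{A}$ be the closed set of measures at bounded Lipschitz distance at least $\delta$ from $\mu_\star$. Any family of measures $\mu^M$ with $J_M(\mu^M)$ bounded is tight as $M\to\infty$. Hence $\inf_{\mathcal{A}}J_M\to\inf_{\mathcal{A}}J>J(\mu_\star)$. Since $e^{-V(u^N)}$ is integrable, we conclude that $Q_E(\mu_d\in\mathcal{A})\le e^{-cd^2}$ for some $c=c(\delta)>0$ and all large $d$.

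The loss satisfies \eqref{eq:loss} with a larger $K$. Moving $X$ by $d^{-K}$ moves $\mu_d$ by at most $d^{-K}$. Therefore \eqref{eq:sets} transfers the estimate to $P_E$. \qed

\section{Discussion}\label{sec:discussion}
\subsection{Overview}
The entropy \eqref{eq:entropy} was derived by counting the points of a submanifold that noisy training does not stay near. Theorem~\ref{thm:main} shows that this count is nonetheless correct to leading order. By Corollary~\ref{cor:equi}, the neglected directions carry a macroscopic amount of energy, but this amount does not depend on $X$ to leading order. At this accuracy, the equilibrium of a wide square network is described by an explicit density on $\mathbb{M}_d$, in which the depth is only a parameter.

\subsection{The mean-field equation}
Formally, the stationarity condition for $J$ is
\[
V'(x)=\int K_N(x,y)\,\mu(\dd y)+\frac2N\,\mathrm{p.v.}\!\int\frac{x^{2/N-1}}{x^{2/N}-y^{2/N}}\,\mu(\dd y),
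\]
where $K_N(x,y)=\frac12\partial_x\log\frac{x^2-y^2}{x^{2/N}-y^{2/N}}$ is the kernel of \cite[\S8.3]{CKM}. The last term comes from the Riemannian volume, and it restores the repulsion of singular values. It is absent from the equation in \cite{CKM}, which concerns the deterministic flow of $F_\beta$. Corollary~\ref{cor:mf} therefore does not bear on the conjecture made there that the solution is a Dirac mass. It shows that noisy training has an extended equilibrium measure.

\subsection{Limits of the result}
Our theorems concern equilibrium measures. They do not compare the trajectories or the mixing times of the two dynamics. They assume that all widths are equal, which is what makes Gauss's multiplication formula apply in Lemma~\ref{lem:complex}. Theorem~\ref{thm:losses} resolves the free energy only up to $d^{3/2}\log d$, so it cannot detect effects of order $d$, such as the cost of a single outlying singular value of bounded size. We do not know whether the exponent $3/2$ is optimal. At fixed depth and for $\LL=O(\log d)$, every step except the control of the cross term between $v$ and the feedback in Lemma~\ref{lem:step} loses only $O(d\log d)$.

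\end{document}
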